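# A PRIVATE GAUSS–MARKOV THEOREM: LINEAR REGRESSION ON EVERY DESIGN VIA PUBLIC PROBES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a polynomial-time $(\varepsilon,\delta)$-differentially private (DP) algorithm for $d$-dimensional linear regression that adapts to an arbitrary design matrix. Fix a design, and let $C$ be the error matrix of any estimator that sees the covariates in the clear and protects only the labels. If that estimator's fitted values are accurate, or if the signal-to-noise ratio is bounded, then the error matrix of our algorithm, PROWL, satisfies

$$\frac1d\operatorname{tr}\left(C^{-1}C_{\text{PROWL}}\right)=\widetilde O(1).$$

Thus, measured by the volume of the error ellipsoid, protecting the covariates costs only logarithmic factors per dimension. For general designs, optimality was previously known up to polynomial factors in $d$. As a consequence, for every covariate distribution, PROWL has mean absolute prediction error, truncated at the noise level, of

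$$\widetilde O\left(\sqrt{\frac dn}+\frac{d}{n\varepsilon}\right).$$

The algorithm rests on a mechanism we call *probe-and-reweight*. The curator publishes a few Gaussian vectors whose covariance is the inverse of the weighted Gram matrix, and each record's weight is recomputed from these vectors and that record alone. Weights only increase, so each round of probes certifies that the next round is private. The Gram matrix is never released.

Keywords: differential privacy; linear regression; instance optimality; leverage scores

## 1 INTRODUCTION

Least squares can be applied without first modeling the covariates. They may be categorical, heavy-tailed or nearly collinear, and the Gauss–Markov theorem still identifies the best attainable covariance, $(X^\top X)^{-1}$, and an estimator that attains it.

The theory of private regression is less complete. Recent algorithms reach nearly the optimal sample complexity for Gaussian covariates, with no dependence on the condition number. These include ISSP of Brown et al. (2024) and STAR of Rubinstein et al. (2026). They scale their noise to one leverage bound for the whole dataset, and they reject when too many samples violate it. A single rare category can therefore inflate the error of every coefficient or prevent any output. Chen et al. (2025) do treat general covariates, but their upper and lower bounds differ by polynomial factors in $d$. Those are the factors that the high-dimensional literature has worked to remove.

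Our first contribution is a private counterpart of the Gauss–Markov theorem that loses only logarithmic factors. We associate a matrix $\Gamma(X)$ with each design and give an efficient private algorithm, PROWL (*probe-weighted least squares*), whose error is at most $2\Gamma(X)$ in the positive semidefinite order. We then show that a private estimator can improve substantially on $\Gamma(X)$ in only a small fraction of directions, even if it knows $X$ exactly.

Our second contribution is a way to choose sample weights privately. The usual difficulty is that one record can change which other records a filter keeps. Here every weight is a function of its own record and a private transcript, so the filter needs no stability analysis.

### 1.1 Results

**Definition 1.1** (Differential Privacy, Dwork et al. (2006))**.** Two distributions are $(\varepsilon,\delta)$-*indistinguishable* if each assigns to every event at most $e^\varepsilon$ times the probability assigned by the other, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-*DP* if its outputs are $(\varepsilon,\delta)$-indistinguishable on any two datasets that differ in one record $(x_i,y_i)$. It is $(\varepsilon,\delta)$-*label-DP for the design* $X$ if this holds whenever both datasets have covariates $X$.

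A label-DP algorithm may be tailored to $X$ in any way, which makes it a demanding benchmark. Privacy must hold on all inputs. Accuracy is measured in the following model.

**Definition 1.2.** Let $X\in\mathbb R^{n\times d}$ be any matrix whose rows satisfy $\|x_i\|\le R$, where $R\geq 1$. The *linear model on* $X$ is $y=X\beta+\xi$ with $\xi\sim\mathcal N(0,I_n)$. Here $\beta$ is either a fixed vector with $\|\beta\|\le1$, or is drawn from $\mathcal N(0,I_d)$ independently of $\xi$ (the *Bayesian case*). The *error matrix* of an estimator $\check\beta$ is $\mathbb E(\check\beta-\beta)(\check\beta-\beta)^\top$.

A known noise level, norm bound or Gaussian prior reduces to this form by rescaling. Then $R$ bounds the signal-to-noise ratio, and large $R$ corresponds to a vague prior.

Fix $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and a number of rounds $T\geq 1$. Throughout the paper,

$$\ell=\log\frac{20nT}{\delta},\qquad \gamma=\frac{\varepsilon}{1000\,\ell},\qquad L=\frac{\gamma}{\sqrt T},\qquad \psi(s)=\min\left\{1,\ \frac\gamma s,\ \frac{L}{s^2}\right\}.$$

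We write $\|v\|_M=\sqrt{v^\top Mv}$. For weights $a\in[0,1]^n$, let $G(a)=I+\sum_i a_ix_ix_i^\top$.

**Definition 1.3** (Private Covariance of a Design)**.** Let $a^\star\in[0,1]^n$ be the largest solution of

$$a_i=\psi\left(4\,\|x_i\|_{G(a)^{-1}}\right)\qquad\text{for all } i\in[n],$$

which exists by Lemma A.1. Set $\Gamma(X)=G(a^\star)^{-1}$.

**Theorem 1.4** (Privacy and utility of PROWL)**.** PROWL *(Algorithm 2) is $(\varepsilon,\delta)$-DP on all datasets, with no bounds on covariates or labels. Suppose that the data follow Definition 1.2 and that $4^TL\ge R^2$. Then there is an event $\mathcal E$ of probability at least $1-\delta$ on which* PROWL *returns a vector $\tilde\beta$, and*

$$C_{\text{PROWL}}:=\mathbb E\left[(\tilde\beta-\beta)(\tilde\beta-\beta)^\top\mathbb 1_{\mathcal E}\right]\preceq2\,\Gamma(X).$$

It suffices to take $T=O(\log(R/\varepsilon)+\log\log(20n/\delta))$. The algorithm forms $T+1$ weighted Gram matrices and solves one convex quadratic program. On $\mathcal E$, the solution of that program is the weighted ridge estimator. We assume exact real arithmetic and sampling.

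Our main theorem says that $\Gamma(X)$ is the right matrix. Let $\nu_1,\dots,\nu_d$ be the eigenvalues of $C^{-1}\Gamma$, and define the *excess* of $\Gamma$ over $C$ and the *effective dimension* by

$$\operatorname{exc}(\Gamma\,\|\,C)=\sum_j(\nu_j-1)_+,\qquad d_X=\operatorname{tr}\left(I-(I+X^\top X)^{-1}\right)\le d.$$

**Theorem 1.5** (Private Gauss–Markov theorem)**.** *Let $\delta\le\varepsilon^2$ and let $X$ be any design. Consider any estimator that is $(\varepsilon,\delta)$-label-DP for $X$ and reads only the labels in a set $S\subseteq[n]$. Let $C$ be its error matrix in the Bayesian case, assumed finite.*

1. *We always have $\operatorname{exc}(\Gamma(X)\,\|\,C)=O(\ell^2TR^2)\cdot d_X$.*
2. *There is a universal $c>0$ such that, if $\|x_i\|_C\le c/(\ell\sqrt T)$ for all $i\in S$, then for any $R$,*
$$\operatorname{exc}(\Gamma(X)\,\|\,C)=O(\ell^2)\cdot d_X.$$

Part 1 covers a bounded signal-to-noise ratio. Part 2 covers every competitor whose fitted values have root mean squared error somewhat below the noise level. In both cases the excess is $\widetilde O(d)$, so

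$$\left(\frac{\det C_{\text{PROWL}}}{\det C}\right)^{1/d}\le\frac1d\operatorname{tr}\left(C^{-1}C_{\text{PROWL}}\right)=\widetilde O(1).$$

Moreover, a subspace on which the competitor is better by a factor $K\geq 4$ has dimension $\widetilde O(d_X/K)$.

The classical theorem compares estimators in every direction at once. Under privacy this is impossible, because a competitor can spend its whole budget on one coefficient. Proposition D.3 gives designs on which every label-DP estimator has excess $\Omega(d/\log n)$ over some competitor. So the bound $\widetilde O(d)$ cannot be improved beyond logarithmic factors.

We record two consequences.

**Corollary 1.6** (Every covariate distribution)**.** *Let $x,x_1,\dots,x_n$ be i.i.d. from any distribution on the ball of radius $R$, with second moment matrix $\Sigma$. Let $d_n=\operatorname{tr}(n\Sigma(I+n\Sigma)^{-1})\le d$. Under the hypotheses of Theorem 1.4, counting a rejection as loss $1$,*

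$$\mathbb E\min\left\{1,|x^\top(\tilde\beta-\beta)|\right\}=O\left(\sqrt{\frac{d_n}n}+\frac{d_n\,\ell\sqrt T}{n\varepsilon}\right)+\delta.$$

**Corollary 1.7** (Groups of bounded leverage)**.** *Let $X_1,\dots,X_m$ be disjoint groups of rows of $X$. Let $h_g$ be the largest leverage score of $X_g$, computed within that group, and suppose $h_g\le L/16$ for all $g$. Then*

$$\Gamma(X)^{-1}\succeq I+\sum_g\min\left\{1,\frac{\gamma^2}{16h_g}\right\}X_g^\top X_g.$$

Gaussian covariates form a single group with $h=\widetilde O(d/n)$. Hence prediction error $\alpha$ is reached with

$$n=\widetilde O\left(\frac d{\alpha^2}+\frac{d\,\ell}{\alpha\varepsilon}+\frac{d\,\ell\sqrt T}{\varepsilon}\right),$$

which matches STAR up to the factor $\sqrt T$ in the last term. For a one-hot design, a category with $n_g\ge16/L$ members is estimated with variance $O(1/n_g+\ell^2/(n_g\varepsilon)^2)$, however small the other categories are. Table 1 compares these guarantees with earlier work.

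| Paper | Covariates | Privacy term in prediction error | Optimal for each design? |
|---|---|---|---|
| Liu et al. (2023) | subgaussian | $\sqrt\kappa\,d/(n\varepsilon)$ | – |
| Brown et al. (2024) | leverage $\widetilde O(d/n)$, $n\gtrsim d/\varepsilon^2$ | $d/(n\varepsilon)$ | – |
| Rubinstein et al. (2026) | Gaussian | $d/(n\varepsilon)$ | – |
| Chen et al. (2025) | any bounded law | $\operatorname{poly}(d)/(n\varepsilon)$ | up to $\operatorname{poly}(d)$ |
| PROWL | any, with $\log R$ dependence | $d/(n\varepsilon)$ | up to logarithms (Theorem 1.5) |

Table 1: Efficient private regression algorithms. Logarithmic factors are omitted and $\kappa$ is the condition number. The error is root mean squared in the first three rows, mean absolute in the fourth, and truncated mean absolute in the last.

**Limitations** Our accuracy results assume a well-specified model with a known noise level. Unlike STAR, PROWL needs a bound $R$ for accuracy, although the dependence is logarithmic. Theorem 1.5 is weak when $R$ is large and the competitor's fitted values are also inaccurate. Finally, it does not say that PROWL matches the best estimator for a prescribed low-rank loss. We leave that question open.

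### 1.2 Techniques

#### 1.2.1 Setting and Challenges

**Weighted Posterior Sampling** Suppose the weights $a$ were fixed in advance. Write $G=G(a)$ and $s_i=\|x_i\|_{G^{-1}}$, and consider releasing the weighted ridge estimator plus $\mathcal N(0,G^{-1})$ noise. Record $i$ affects this release in two ways. A residual of unit size moves the mean by $a_is_i$ in the $G$-norm. Its covariate changes the covariance by a rank-one matrix of relative size $a_is_i^2$, its weighted leverage. Privacy needs both to be somewhat smaller than $\varepsilon$. The largest weight in $[0,1]$ with $a_is_i\le\gamma$ and $a_is_i^2\le L$ is $\psi(s_i)$, which explains Definition 1.3.

**The Weights Are Sensitive** Each $a_i^\star$ depends on the entire design. Changing one record can change many weights, and each changed weight moves the estimate. One remedy is to publish an approximation to $G$, but private preconditioning uses about $d^{3/2}/\varepsilon$ samples even for Gaussians Kamath et al. (2019). STAR instead runs on small uniform subsamples that pass a leverage test. On a general design, such subsamples may all be singular.

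#### 1.2.2 Probe-and-Reweight: A New DP Mechanism

Setting a weight requires only the number $s_i$, up to a constant factor. If $w\sim\mathcal N(0,G^{-1})$, then $\langle w,x_i\rangle\sim\mathcal N(0,s_i^2)$. So $O(\ell)$ such *probes* determine all the $s_i$. Publishing a probe costs about as much privacy as the largest weighted leverage.

This looks circular, since probes are private only once the leverages are known to be small. We break the circle by starting with weights so small that the ridge term $I$ alone bounds every leverage.

---
**Algorithm 1:** PROBE-AND-REWEIGHT

**Input:** Covariates $x_1,\dots,x_n\in\mathbb R^d$
**Output:** Estimates $\hat s_1,\dots,\hat s_n$, which are not published

1. Set $q\leftarrow\lceil64\ell\rceil$ and $\hat s_i\leftarrow\|x_i\|$ for all $i$.
2. **for** $t\leftarrow1$ **to** $T$ **do**
   - Set $G_t\leftarrow I+\sum_i\psi(\hat s_i)\,x_ix_i^\top$.
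   - Draw and publish independent probes $w_1,\dots,w_q\sim\mathcal N(0,G_t^{-1})$.
   - Set $\hat s_i\leftarrow\min\Big\{\hat s_i,\ \big(\tfrac2q\sum_j\langle w_j,x_i\rangle^2\big)^{1/2}\Big\}$ for all $i$.
3. **return** $\hat s_1,\dots,\hat s_n$.
---

The estimates only decrease, so the weights and $G_t$ only increase. An upper bound on $\|x_i\|_{G_t^{-1}}$ therefore stays valid whatever the other records do later. This keeps every leverage below $L$ on every dataset, with no test and no rejection. Moreover, two neighboring datasets that produce the same probes give exactly the same weights to their common records.

For utility, we show that if the weights are at least $\theta a^\star$, then one round later they are at least $\min\{1,4\theta\}\,a^\star$.

#### 1.2.3 PROWL: Probe-Weighted Least Squares

It remains to handle arbitrary labels. We use the Huber loss, with $H_b(r)=r^2/2$ for $|r|\le b$ and $H_b(r)=b|r|-b^2/2$ otherwise. Each record gets its own threshold, chosen so that its gradient has $G^{-1}$-norm at most a fixed value $u$. If few residuals are near their thresholds, the objective is locally strongly convex in the $G$-norm, and its minimizer has sensitivity $O(u)$. We check this condition privately.

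---
**Algorithm 2:** PROWL

**Input:** Data $(X,y)\in\mathbb R^{n\times d}\times\mathbb R^n$
**Output:** $\tilde\beta\in\mathbb R^d$ or REJECT

1. Set $u\leftarrow16\gamma\sqrt\ell$ and $k\leftarrow\lceil6\ell/\varepsilon\rceil$.
2. Run Algorithm 1. Set $a_i\leftarrow\psi(\hat s_i)$, $b_i\leftarrow u/(a_i\hat s_i)$ and $G\leftarrow G(a)$.
3. Let $\hat\beta$ minimize $\tfrac12\|v\|^2+\sum_ia_iH_{b_i}(y_i-x_i^\top v)$ over $v\in\mathbb R^d$.
4. Set $z_i\leftarrow|y_i-x_i^\top\hat\beta|/b_i$. Let SCORE be the least $j\in\{0,\dots,k-1\}$ with $\#\{i:z_i>\tfrac14+4Lj\}\le j$, or $k$ if there is none.
5. **if** $\text{SCORE}+\operatorname{Lap}(3/\varepsilon)>k/2$ **then return** REJECT.
6. **return** a sample from $\mathcal N(\hat\beta,G^{-1})$.
---

If $\hat s_i=0$, we take $a_i=1$, $b_i=\infty$ and $z_i=0$.

#### 1.2.4 The Lower Bound

Every estimator has influence vectors $\phi_i=\mathbb E[(\check\beta-\beta)\xi_i]$. They satisfy the same linear constraint as the coefficients of an unbiased linear estimator, and privacy forces $\phi_i\phi_i^\top\preceq O(\varepsilon^2)\,C$. The weighted Gauss–Markov inequality then shows that giving record $i$ a weight $a_i<1$ adds at most $O(\varepsilon^2/a_i)$ to the excess. At the fixed point $a^\star$, this charge is controlled by the weighted leverage of record $i$. The weighted leverages sum to at most $d_X$.

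### 1.3 Related Work

**Regression with General Covariates** The closest work is Chen et al. (2025). They characterize private regression through a matrix equation that corresponds to Definition 1.3 without the term $L/s^2$. Their algorithm computes that matrix privately, and their characterization holds for every quadratic loss up to $\operatorname{poly}(d)$ factors. We attain the matrix without releasing it, and identify a sense in which it is optimal without such factors. Weights of the form $\min\{1,\gamma/s_i\}$ go back to bounded-influence regression Krasker & Welsch (1982) and are closely related to $\ell_1$ Lewis weights Cohen & Peng (2015).

**Noise Shaped by an Unreleased Covariance** Efficient estimators of this kind appear in Brown et al. (2023; 2024); Kuditipudi et al. (2023); Rubinstein et al. (2026). The last of these uses the fact that $(X^\top X)^{-1}$ is monotone under deletions and has a stable determinant, which was our starting point. Wang (2019) bounds the privacy loss of posterior sampling for a given record by its leverage and residual. Savitsky et al. (2022) temper likelihoods record by record and obtain an asymptotic guarantee. Our residual test is an instance of propose-test-release Dwork & Lei (2009), with the sliding thresholds of Brown et al. (2023).

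**Probes and Public Transcripts** Estimating leverage scores by random projection is due to Spielman & Srivastava (2011). Refining such estimates from a heavily regularized start appears in Kapralov et al. (2014). Letting each record act on a private transcript follows the billboard model of Hsu et al. (2014) and the individual filters of Feldman & Zrnic (2021).

**Instance Optimality in DP** See Asi & Duchi (2020) for the general notion, and Nikolov & Tang (2024) for optimal Gaussian noise in unbiased mean estimation over a known domain. Gaucher et al. (2026) show that, for Euclidean error in mean estimation, an unknown covariance does carry a price. Our bound on influence vectors is a fingerprinting argument in the style of Cai et al. (2023).

### 1.4 Organization

Appendix A analyzes probe-and-reweight, and Appendix B analyzes the release of the fitted model. Appendix C proves Theorem 1.4 and the two corollaries. Appendix D proves Theorem 1.5 and shows that it is tight.

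## A THE PROBE-AND-REWEIGHT MECHANISM

### A.1 Notations

The *transcript* is the list of all probes. For a vector $x$, let $\hat s_t(x)$ be the estimate that Algorithm 1 would hold for $x$ at the start of round $t$, with $t=T+1$ denoting the final value. It depends only on $x$ and the earlier probes. We write $m_t(x)^2=\frac2q\sum_j\langle w_j,x\rangle^2$ for the measurement made in round $t$.

The function $\psi$ is positive and non-increasing. For all $s\geq 0$ and $\theta>0$,

$$s\psi(s)\le\gamma,\qquad s^2\psi(s)\le L,\qquad\psi(s/\sqrt\theta)\ge\min\{1,\theta\}\,\psi(s).\tag{1}$$

Laurent & Massart (2000) show that each of the events $\chi^2_q\le q-2\sqrt{q\tau}$ and $\chi_q^2\ge q+2\sqrt{q\tau}+2\tau$ has probability at most $e^{-\tau}$. Take $\tau=q/64\ge\ell$. Then for any fixed $x$, conditionally on the earlier rounds, each of the inequalities

$$\tfrac32\,\|x\|^2_{G_t^{-1}}\le m_t(x)^2\le4\,\|x\|_{G_t^{-1}}^2\tag{2}$$

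fails with probability at most $e^{-\ell}$.

Call $a\in[0,1]^n$ *admissible* if $a_i\le\psi(4\|x_i\|_{G(a)^{-1}})$ for all $i$.

**Lemma A.1** (The fixed point)**.** *The equation in Definition 1.3 has a solution $a^\star$ that dominates every admissible $a$. For fixed $\gamma$ and $L$, adding rows to $X$ can only decrease $\Gamma(X)$.*

*Proof.* The map $a\mapsto(\psi(4\|x_i\|_{G(a)^{-1}}))_i$ is monotone on the complete lattice $[0,1]^n$, so the first claim is the Knaster–Tarski theorem. The solution for a subset of the rows, extended by zeros, is admissible for the full design. This gives the second claim. □

### A.2 Comparing Two Gaussians

**Lemma A.2.** *Suppose $0\prec N\preceq G,G'\preceq(1+L)N$ and $\operatorname{rank}(G-G')\le2$.*

1. *Let $w\sim\mathcal N(0,G^{-1})$, and let $Z$ be the log-likelihood ratio of $\mathcal N(0,G^{-1})$ to $\mathcal N(0,G'^{-1})$ at $w$. For $1\le\lambda\le1/(2L)$, we have $\mathbb Ee^{\lambda Z}\le e^{2\lambda^2L^2}$.*
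2. *If $\|\mu-\mu'\|_N\le4u$, then $\mathcal N(\mu,G^{-1})$ and $\mathcal N(\mu',G'^{-1})$ are $(\varepsilon/3,2e^{-\ell})$-indistinguishable.*

*Proof.* The matrix $G^{-1/2}G'G^{-1/2}-I$ has at most two nonzero eigenvalues $\tau_1,\tau_2$, both in $[-L,L]$. For independent standard Gaussians $g_1,g_2$,

$$Z=\tfrac12\sum_{j}\left(\tau_jg_j^2-\log(1+\tau_j)\right).$$

Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,

$$\log\mathbb Ee^{\lambda Z}=-\tfrac12\sum_j\big(\log(1-\lambda\tau_j)+\lambda\log(1+\tau_j)\big)\le\tfrac12\sum_j(\lambda^2+\lambda)\tau_j^2\le2\lambda^2L^2.$$

For part 2, let $v=\mu-\mu'$. The log-likelihood ratio at $\mu+w$ is

$$Z+v^\top G'w+\tfrac12\|v\|^2_{G'}.$$

Part 1 with $\lambda=12\ell/\varepsilon$ gives $\Pr[Z>\varepsilon/6]\le e^{-\ell}$. The middle term is a centered Gaussian of variance at most $(1+L)^2\cdot16u^2\le36u^2$, and the last term is at most $12u^2$. So except with probability $e^{-\ell}$, these two terms sum to at most $6u\sqrt{2\ell}+12u^2\le\varepsilon/6$. The argument is symmetric in the two distributions. □

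### A.3 Key Property: Each Round Certifies the Next

Fix neighboring datasets $D,D'$, and let $\mathcal V$ be the set of at most $n+1$ covariate vectors appearing in them. Given a transcript, define

$$N_t=I+\sum_{i\text{ common}}\psi(\hat s_t(x_i))\,x_ix_i^\top,$$

where the sum runs over the $n-1$ common records. This matrix is the same for $D$ and $D'$, and it is non-decreasing in $t$.

**Definition A.3.** A transcript is *safe at time* $t$ if $\hat s_t(x)\ge\|x\|_{N_t^{-1}}$ for all $x\in\mathcal V$. It is *safe* if this holds for every $t\le T+1$.

If the transcript is safe at time $t$, then (1) gives

$$\psi(\hat s_t(x))\,xx^\top\preceq L\,N_t\qquad\text{for all }x\in\mathcal V.\tag{3}$$

Hence the matrices $G_t$ and $G_t'$ built from $D$ and $D'$ satisfy the hypothesis of Lemma A.2 with $N=N_t$.

**Theorem A.4** (Privacy of the probes)**.** *On input $D$, with probability at least $1-\delta/5$, the transcript is safe and its density under $D$ is at most $e^{\varepsilon/3}$ times its density under $D'$.*

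*Proof.* Every transcript is safe at time $1$, because $N_1\succeq I$. Suppose that it is safe at time $t$ and that the lower bound in (2) holds for all $x\in\mathcal V$. Since $G_t\preceq(1+L)N_t$,

$$m_t(x)^2\ge\tfrac32\|x\|^2_{G_t^{-1}}\ge\|x\|^2_{N_t^{-1}}.$$

Therefore

$$\hat s_{t+1}(x)=\min\{\hat s_t(x),m_t(x)\}\ge\|x\|_{N_t^{-1}}\ge\|x\|_{N_{t+1}^{-1}},$$

so the transcript is safe at time $t+1$. By a union bound, it is safe except with probability $T(n+1)e^{-\ell}\le\delta/10$.

Let $Z_{\rm tot}$ be the sum of the conditional log-likelihood ratios of all probes drawn in rounds that start safe. On a safe transcript, this is the full log-likelihood ratio. Put $\lambda=6\ell/\varepsilon$. Applying Lemma A.2(1) conditionally to each probe gives

$$\mathbb Ee^{\lambda Z_{\rm tot}}\le\exp(2qT\lambda^2L^2)=\exp(72\cdot10^{-6}\,q)\le e^{\ell}.$$

By Markov's inequality, $\Pr[Z_{\rm tot}>\varepsilon/3]\le e^{\ell-2\ell}\le\delta/20$. □

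### A.4 Convergence of the Weights

**Theorem A.5** (The weights reach $a^\star$)**.** *Suppose $\|x_i\|\le R$ for all $i$, where $R\ge1$ and $4^TL\ge R^2$. With probability at least $1-\delta/10$, the final weights $a$ and the matrix $G=G(a)$ satisfy*

$$a\ge a^\star,\qquad G^{-1}\preceq\Gamma(X),\qquad\hat s_i\ge\|x_i\|_{G^{-1}}\ \text{ for all }i.$$

*Proof.* Except with probability $2nTe^{-\ell}=\delta/10$, both inequalities in (2) hold for all rows and rounds. Assume that they do. The third claim then follows from $I\preceq G_1\preceq\dots\preceq G_T\preceq G$.

Let $\theta_t=\min\{1,4^{t-1}L/R^2\}$. We show by induction that the weights at the start of round $t$ are at least $\theta_ta^\star$. For $t=1$, every weight is at least $\psi(R)=L/R^2$, while $a_i^\star\le1$.

Assume the claim for $t$, and let $s_i^\star=\|x_i\|_{\Gamma(X)}$. Since $\theta_t\le1$, we have $G_t\succeq\theta_tG(a^\star)$. By (2),

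$$\hat s_{t+1}(x_i)\le\frac{2s_i^\star}{\sqrt{\theta_t}}=\frac{4s_i^\star}{\sqrt{4\theta_t}}.$$

By (1), the new weight is at least $\min\{1,4\theta_t\}\,\psi(4s_i^\star)=\theta_{t+1}a_i^\star$. Finally, $\theta_{T+1}=1$. □

## B RELEASING THE WEIGHTED FIT

Fix neighbors $D,D'$ and a safe transcript, and write $N=N_{T+1}$. The common records have the same values of $\hat s_i$, $a_i$ and $b_i$ in both datasets. Primes denote quantities computed from $D'$. Our parameters satisfy $kL\le1/16$.

**Lemma B.1** (Stability of the fit and the score)**.** *If $\mathrm{SCORE}<k$, then $\|\hat\beta-\hat\beta'\|_N\le4u$ and $\mathrm{SCORE}'\le\mathrm{SCORE}+1$.*

*Proof.* Safety gives two facts about every record of either dataset.

- The gradient of its loss has $N^{-1}$-norm at most $a_ib_i\hat s_i=u$ everywhere.
- Moving the parameter by $v$ changes its normalized residual $z_i$ by at most

$$\frac{a_i\hat s_i\,|x_i^\top v|}{u}\le\frac{a_i\hat s_i^2\,\|v\|_N}{u}\le\frac{L\|v\|_N}{u}.\tag{4}$$

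Let $j=\mathrm{SCORE}$. Since $\frac14+4Lj\le\frac12$, the set $B$ of common records with $z_i>\frac12$ has size at most $k$. By (4), every common record outside $B$ stays in the quadratic region of its loss on the ball $\|v-\hat\beta\|_N\le5u$. By (3), these records and the ridge term together have Hessian

$$N-\sum_{i\in B}a_ix_ix_i^\top\succeq(1-kL)N\succeq\tfrac12N.$$

The remaining terms of the objective $F'$ for $D'$ are convex. So $F'$ is $\frac12$-strongly convex in the $N$-norm on this ball.

The two objectives differ in one record, so $\|\nabla F'(\hat\beta)\|_{N^{-1}}\le2u$. Suppose that $\|\hat\beta'-\hat\beta\|_N>4u$. Choose $v$ on the segment from $\hat\beta$ to $\hat\beta'$ with $\rho=\|v-\hat\beta\|_N\in(4u,5u]$. Then

$$\langle\nabla F'(v),v-\hat\beta\rangle\ge\tfrac12\rho^2-2u\rho>0.$$

This is impossible, since a convex function is non-increasing along a segment that ends at its minimizer. The first claim follows.

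By (4), each common $z_i$ changes by at most $4L$. Counting the replaced record, at most $j+1$ records of $D'$ have $z_i'>\frac14+4L(j+1)$. Hence $\mathrm{SCORE}'\le j+1$. □

**Theorem B.2** (Privacy of the release)**.** *Conditionally on a safe transcript, the outputs of* PROWL *on $D$ and $D'$ are $(2\varepsilon/3,2e^{-\ell})$-indistinguishable.*

*Proof.* Lemma B.1 is symmetric in $D$ and $D'$, and both scores are at most $k$. So the scores differ by at most one, and the outcomes of step 5 are $(\varepsilon/3,0)$-indistinguishable.

If either score is below $k$, Lemmas B.1 and A.2(2) show that the Gaussians in step 6 are $(\varepsilon/3,2e^{-\ell})$-indistinguishable. Basic composition gives the claim. If both scores equal $k$, both runs reject except with probability $e^{-\varepsilon k/6}\le e^{-\ell}$. □

## C PROWL: PRIVACY AND UTILITY

### C.1 Proof of Theorem 1.4

**Privacy** Fix neighbors $D,D'$ and a set $O$ of outputs. Let $\mathcal G$ be the set of transcripts $\pi$ that satisfy the conclusion of Theorem A.4. By Theorem B.2,

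$$\Pr_D[O]\le\frac\delta5+\int_{\mathcal G}\left(e^{2\varepsilon/3}\Pr_{D'}[O\mid\pi]+2e^{-\ell}\right)d\Pr_D(\pi)\le e^\varepsilon\Pr_{D'}[O]+\delta.$$

**Utility** The transcript depends only on $X$, so it is independent of $(\beta,\xi)$. Condition on a transcript satisfying Theorem A.5. Let $\beta^\circ=G^{-1}\sum_ia_ix_iy_i$ be the weighted ridge estimator. Then

$$\beta^\circ-\beta=G^{-1}\Big(\sum_ia_ix_i\xi_i-\beta\Big).$$

In both cases of Definition 1.2 we have $\mathbb E\beta\beta^\top\preceq I$. Since $a_i\le1$,

$$\mathbb E(\beta^\circ-\beta)(\beta^\circ-\beta)^\top\preceq G^{-1}\Big(I+\sum_ia_i^2x_ix_i^\top\Big)G^{-1}\preceq G^{-1}.\tag{5}$$

Thus $x_i^\top(\beta^\circ-\beta)$ is Gaussian, and both its standard deviation and the absolute value of its mean are at most $\hat s_i$. Note that $1+\sqrt{2\ell}\le2\sqrt\ell$. So except with probability $4ne^{-\ell}\le\delta/5$, every residual satisfies

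$$|y_i-x_i^\top\beta^\circ|\le2\sqrt\ell\,(1+\hat s_i).$$

By (1), it follows that

$$\frac{|y_i-x_i^\top\beta^\circ|}{b_i}\le\frac{2\sqrt\ell\,(a_i\hat s_i+a_i\hat s_i^2)}{u}\le\frac{2\sqrt\ell\,(\gamma+L)}{16\gamma\sqrt\ell}\le\frac14.$$

All records are then in the quadratic region at $\beta^\circ$, so $\hat\beta=\beta^\circ$ and $\mathrm{SCORE}=0$. Step 5 passes except with probability $e^{-\ell}$.

Let $\mathcal E$ be the intersection of these events with the event of Theorem A.5. It has probability at least $1-\delta$. On $\mathcal E$ the output is $\beta^\circ+w$, where $w\sim\mathcal N(0,G^{-1})$ is conditionally independent of $(\beta,\xi)$. Dropping the indicators of the residual event and the test can only increase the second moment of $\beta^\circ+w-\beta$. By (5), that second moment is at most $2G^{-1}\preceq2\Gamma(X)$. □

### C.2 Proofs of the Corollaries

*Proof of Corollary 1.6.* By Theorem 1.4 and Jensen's inequality, the expected loss is at most $\delta+\sqrt2\,\mathbb E\min\{1,\|x\|_{\Gamma(X)}\}$.

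Put $x_{n+1}=x$. On all $n+1$ rows, let $\bar a$ be the largest solution of $a_i=\psi(8\|x_i\|_{G(a)^{-1}})$, which exists as in Lemma A.1. Write $\bar G=G(\bar a)$ and $s_i=\|x_i\|_{\bar G^{-1}}$. The weighted leverages are

$$h_i=\bar a_is_i^2=\min\{s_i^2,\ \gamma s_i/8,\ L/64\}.$$

Deleting row $n+1$ leaves a matrix $G_-\succeq(1-L/64)\bar G\succeq\bar G/4$. So $\|x_i\|_{G_-^{-1}}\le2s_i$, and $(\bar a_1,\dots,\bar a_n)$ is admissible for $X$. By Lemma A.1, $\Gamma(X)\preceq G_-^{-1}$, and therefore $\|x\|_{\Gamma(X)}\le2s_{n+1}$.

Let $H=\sum_ih_i=\operatorname{tr}(I-\bar G^{-1})$. The rows with $h_i=s_i^2$ contribute at most $\sqrt{(n+1)H}$ to $\sum_i\min\{1,s_i\}$, by Cauchy–Schwarz. Every other row has $\min\{1,s_i\}\le64h_i/L$. The map $M\mapsto\operatorname{tr}(I-(I+M)^{-1})$ is monotone and concave, so $\mathbb EH\le2d_n$. Since the rows are exchangeable,

$$\mathbb E\min\{1,s_{n+1}\}\le\sqrt{\frac{2d_n}{n}}+\frac{128\,d_n}{nL}.\qquad\square$$

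*Proof of Corollary 1.7.* Give each row of group $g$ the weight $\theta_g=\min\{1,\gamma^2/(16h_g)\}$, and give all other rows weight zero. For a row in group $g$, we have $\|x_i\|^2_{G(a)^{-1}}\le h_g/\theta_g$. Hence

$$\psi\left(4\|x_i\|_{G(a)^{-1}}\right)\ge\min\left\{1,\ \frac{\gamma\sqrt{\theta_g}}{4\sqrt{h_g}},\ \frac{L\theta_g}{16h_g}\right\}\ge\theta_g.$$

These weights are admissible, and Lemma A.1 applies. □

## D THE PRIVATE GAUSS–MARKOV THEOREM

In this appendix we work in the Bayesian case and assume $\delta\le\varepsilon^2$. Let $\check\beta$ be $(\varepsilon,\delta)$-label-DP for $X$. Write $\Delta=\check\beta-\beta$ and $C=\mathbb E\Delta\Delta^\top$, and define

$$\phi_i=\mathbb E[\Delta\,\xi_i],\qquad\Phi=-\mathbb E[\Delta\beta^\top].$$

The matrix $C$ is invertible, since it dominates the posterior covariance.

### D.1 Influence Vectors

**Lemma D.1.** *The influence vectors satisfy*

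$$\text{(a)}\ \ \Phi+\sum_i\phi_ix_i^\top=I,\qquad\text{(b)}\ \ \Phi\Phi^\top+\sum_i\phi_i\phi_i^\top\preceq C,\qquad\text{(c)}\ \ \phi_i\phi_i^\top\preceq14\,\varepsilon^2C.$$

*Proof.* For (a), the vector $\zeta=X^\top\xi-\beta$ is jointly Gaussian with $y$ and uncorrelated with it. It is therefore independent of $\check\beta$, and $\mathbb E[\Delta\zeta^\top]=-\mathbb E[\beta\zeta^\top]=I$.

Part (b) is Bessel's inequality for $\langle v,\Delta\rangle$, since the coordinates of $\beta$ and $\xi$ are orthonormal.

For (c), fix $v$ and let $f=\langle v,\Delta\rangle$. Let $f'$ be the same quantity after $\xi_i$ is replaced by an independent copy $\xi_i'$. Then $f'$ has the law of $f$ and is independent of $\xi_i$. So $\langle v,\phi_i\rangle=\mathbb E[\xi_i(f-f')]$.

Condition on $\mathcal F=(\beta,\xi,\xi_i')$, and let $p,p'$ be the conditional densities of $f,f'$ with respect to a common measure. They are $(\varepsilon,\delta)$-indistinguishable, so the function $r=(p-e^\varepsilon p')_++(p'-e^\varepsilon p)_+$ has $\int r\le2\delta$. Also $r\le p+p'$ and $|p-p'|\le(e^\varepsilon-1)\min\{p,p'\}+r$. Therefore

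$$\int\frac{(p-p')^2}{p+p'}\le(e^\varepsilon-1)^2+4\delta\le7\varepsilon^2.$$

By Cauchy–Schwarz,

$$\big(\mathbb E[f-f'\mid\mathcal F]\big)^2\le7\varepsilon^2\,\mathbb E[f^2+f'^2\mid\mathcal F].$$

A second application of Cauchy–Schwarz gives $\langle v,\phi_i\rangle^2\le14\varepsilon^2\,v^\top Cv$. □

**Lemma D.2** (The price of down-weighting)**.** *For all $a\in(0,1]^n$,*

$$\operatorname{exc}\left(G(a)^{-1}\,\|\,C\right)\le14\,\varepsilon^2\sum_{i:\,a_i<1}\frac1{a_i}.$$

*Proof.* Write $G=G(a)$. By Lemma D.1(a) and Cauchy–Schwarz, for every $v$,

$$v^\top G^{-1}v=v^\top\Big(\Phi+\sum_i\phi_ix_i^\top\Big)G^{-1}v\le\Big(\|\Phi^\top v\|^2+\sum_i\frac{\langle v,\phi_i\rangle^2}{a_i}\Big)^{1/2}\,\|G^{-1}v\|_G.$$

The last factor equals $(v^\top G^{-1}v)^{1/2}$. Together with Lemma D.1(b), this gives

$$G^{-1}\preceq C+E,\qquad E=\sum_{i:\,a_i<1}\frac{\phi_i\phi_i^\top}{a_i}.$$

By monotonicity of eigenvalues, the excess is at most $\operatorname{tr}(C^{-1}E)$. Lemma D.1(c) gives $\phi_i^\top C^{-1}\phi_i\le14\varepsilon^2$. □

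### D.2 Proof of Theorem 1.5

By Lemma A.1, $\Gamma(X)\preceq\Gamma(X_S)$ when both use the same $\gamma$ and $L$. Also $d_{X_S}\le d_X$. So we may delete the rows outside $S$, keeping $\gamma$ and $L$ fixed.

Write $a=a^\star$, $\Gamma=\Gamma(X)$, $s_i=\|x_i\|_\Gamma$ and $\eta=\operatorname{exc}(\Gamma\,\|\,C)$. We have

$$\sum_ia_is_i^2=\operatorname{tr}(I-\Gamma)\le d_X.$$

A row with $a_i<1$ is of one of two kinds.

- If $a_i=\gamma/(4s_i)$, then $1/a_i=16\,a_is_i^2/\gamma^2$.
- If $a_i=L/(16s_i^2)$, then $1/a_i=256\,a_is_i^4/L^2$.

With $Q=\sum_ia_is_i^4$, Lemma D.2 therefore gives

$$\eta\le224\,\frac{\varepsilon^2}{\gamma^2}\,d_X+3584\,\frac{\varepsilon^2}{L^2}\,Q.\tag{6}$$

**Part 1** Since $\Gamma\preceq I$, we have $s_i\le R$ and $Q\le R^2d_X$. Substituting $\varepsilon/\gamma=1000\ell$ and $\varepsilon/L=1000\ell\sqrt T$ in (6) proves the claim.

**Part 2** Let $\alpha=\max_i\|x_i\|_C$. By Cauchy–Schwarz,

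$$s_i^4=(x_i^\top\Gamma x_i)^2\le\alpha^2\;x_i^\top\Gamma C^{-1}\Gamma x_i.$$

Multiply by $a_i$ and sum, using $\sum_ia_ix_ix_i^\top=\Gamma^{-1}-I$. This gives

$$Q\le\alpha^2\operatorname{tr}\big(M(I-\Gamma)\big),\qquad M=\Gamma^{1/2}C^{-1}\Gamma^{1/2}.$$

The matrix $M$ has the eigenvalues of $C^{-1}\Gamma$. So $M\preceq I+M_+$ for some $M_+\succeq0$ of trace $\eta$. Since $0\preceq I-\Gamma\preceq I$, we obtain $Q\le\alpha^2(d_X+\eta)$.

Take $c=1/85000$, so that $\alpha\le L/(85\varepsilon)$. The last term of (6) is then at most $(d_X+\eta)/2$. Rearranging,

$$\eta\le\left(448\,\frac{\varepsilon^2}{\gamma^2}+1\right)d_X=O(\ell^2)\cdot d_X.\qquad\square$$

### D.3 Tightness

**Proposition D.3.**

1. *On every design, every label-DP estimator with $\operatorname{tr}C\le d/4$ satisfies $\frac1n\sum_i\|x_i\|_C\ge d/(8n\varepsilon)$.*
2. *Let $d$ be a power of two dividing $n$, with $d/\varepsilon\le n\le1/\varepsilon^2$ and $d/\log n$ larger than a universal constant. There is a design with $R=1$ on which, for every label-DP estimator with error matrix $C$, some label-DP estimator with error matrix $C'$ has $\operatorname{exc}(C\,\|\,C')=\Omega(d/\log n)$.*

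The condition in part 1 asks the estimator to beat the prior mean by a constant factor. So, for untruncated error, no design escapes the term $d/(n\varepsilon)$.

*Proof.* Taking traces in Lemma D.1(a) gives $d=\operatorname{tr}\Phi+\sum_i\langle x_i,\phi_i\rangle$. By (b), $\operatorname{tr}\Phi\le\sqrt{d\operatorname{tr}C}\le d/2$. By (c), $\langle x_i,\phi_i\rangle\le\sqrt{14}\,\varepsilon\|x_i\|_C$. This proves part 1.

For part 2, stack $n/d$ copies of a $d\times d$ Hadamard matrix and divide by $\sqrt d$. The rows have unit norm and $X^\top X=(n/d)I$. Hence $\frac1n\sum_i\|x_i\|_C^2=\operatorname{tr}C/d$. By part 1 and $n\ge d/\varepsilon$, some coordinate $j$ has

$$C_{jj}\ge\min\left\{\frac14,\frac{d^2}{64n^2\varepsilon^2}\right\}=\frac{d^2}{64n^2\varepsilon^2}.$$

The competitor outputs zero in every other coordinate. In coordinate $j$ it computes $\frac dn\sum_ix_{ij}y_i$, with each label clipped to $\pm10\sqrt{\log n}$, and adds Laplace noise calibrated to the sensitivity $O(\sqrt{d\log n}/n)$. The unclipped sum has mean squared error $d/n$. Each $y_i$ is $\mathcal N(0,2)$, so clipping adds only $O(1/n)$. Since $n\le1/\varepsilon^2$,

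$$C'_{jj}=O\left(\frac dn+\frac{d\log n}{n^2\varepsilon^2}\right)=O\left(\frac{d\log n}{n^2\varepsilon^2}\right).$$

Therefore $\operatorname{exc}(C\,\|\,C')\ge C_{jj}/C'_{jj}-1=\Omega(d/\log n)$. □
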